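# Testing homogeneity of covariance matrices against arbitrary local alternatives under a fourth-moment bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare $K$ covariance matrices of arbitrary dimension $p$, with unknown means and an unknown pooled covariance matrix. We assume known bounds on the eigenvalues and on the variances of quadratic forms, and that the logarithm of the total sample size is small relative to the smallest group size $n$. Take any bounded statistic in the corresponding Gaussian white-noise model, with noise variance inflated by $1+\varepsilon$. We convert it into a statistic of the data whose mean squared error, about every target, is larger by at most a factor $1+o(1)$. This holds simultaneously for all local alternatives, meaning those in which each covariance matrix is within Frobenius distance $\delta(\varepsilon)$ of the pooled one. A converse with $1-\varepsilon$ holds for normal data with known nuisance parameters. Hence every class of alternatives with vanishing Frobenius radius has the Gaussian detection boundary, including its constant. When $p\log K=O(n)$, locality can be dropped at the cost of a constant factor in the signal. In general, it cannot be weakened to locality in the operator norm.

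*Key words and phrases:* Detection boundary, heavy tails, high-dimensional covariance matrix, multi-sample comparison, U-statistic.

## 1. Introduction

Discriminant analysis and the multivariate analysis of variance pool covariance matrices across groups, so the equality of these matrices has to be checked. In high dimensions, the best way to check it depends on how the matrices differ. The difference may be spread over all entries, or confined to a few entries, one variable, one direction, or one group. The populations may also be far from normal.

The literature treats these structures one at a time. Schott (2007) and Li and Chen (2012) used the Frobenius norm for dense differences. Cai, Liu and Xia (2013) used the largest standardized entry for sparse differences, and Chen, Guo and Qiu (2023) used thresholding. Yu, Li and Xue (2024) combined a sum and a maximum. Growing numbers of groups were considered by Dette and Dörnemann (2020) and Mei, Wang and Yao (2026). For one sample, the optimality of Frobenius tests was studied by Cai and Ma (2013) and Hansen, Ploberger and Tong (2026).

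Zheng et al. (2020) sought one test for several groups, any structure of difference, and populations with only four moments. They added a screening term (Fan, Liao and Yao, 2015) to a weighted sum of pairwise Frobenius statistics. Their test covers two structures and a fixed number of groups. Its fourth-moment theory applies to the Frobenius term, while the screening term is analyzed under more than eight moments. This leaves a general question: which differences can be detected with four moments, and is anything lost relative to normal data?

Gaussian performance under heavy tails is known for particular tasks. These include mean estimation (Catoni, 2012; Lugosi and Mendelson, 2019; Minsker, 2024), covariance estimation (Mendelson and Zhivotovskiy, 2020), and homogeneity testing for elliptical populations of fixed dimension (Hallin and Paindaveine, 2009). Shomorony and Avestimehr (2013) proved a general principle of this kind for communication networks, using the central limit theorem. Normal approximation is not available in our setting. Even a Wishart matrix with $n$ degrees of freedom is close in total variation to a Gaussian matrix only when $p^3=o(n)$ (Bubeck et al., 2016).

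We answer the question for all local alternatives at once, under Assumptions (A1)–(A2) below. The contributions are as follows.

(i) Every bounded procedure for a Gaussian white-noise model can be transferred to the data with essentially no increase in quadratic risk (Theorem 1). The error probabilities of a test are at most doubled, up to a factor $1+o(1)$, however small they are. There is no condition on $p$, and $K$ may grow almost exponentially in the group sizes.

(ii) Normal data with known means and a known pooled covariance matrix do no better (Theorem 2). Thus local detection boundaries coincide with those of the Gaussian model, constants included (Corollary 2).

(iii) If $p\log K=O(n)$, which includes the proportional regime of Zheng et al. (2020), the comparison extends to all alternatives up to a constant factor (Theorem 3). For general $p$, some restriction on the alternatives is necessary (Proposition 1).

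Our statistic is an unbiased estimator of a Taylor polynomial of the Gaussian power function. Unbiased estimation of Taylor polynomials is familiar from functional estimation (Nemirovski, 2000), and Minsker (2024) obtained sharp constants from U-statistics of growing order. Our variance calculations follow Hoeffding (1948) and Bhattacharyya (1946). The additional ingredients are a dimension-free multiplicative bound for Taylor truncation, and an expander design that removes the common covariance matrix with almost no loss of information.

Section 2 constructs the statistic and states the results. Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Supplementary Material that follows Section 4.

## 2. Testing homogeneity under a fourth-moment bound

### 2.1 The test statistic

For $k=1,\dots,K$, with $K\ge2$, let $x_{k1},\dots,x_{kn_k}$ be a random sample from a population on $\mathbb R^p$ with mean $\mu_k$ and covariance matrix $\Sigma_k$. The samples are independent. Put $N=\sum_kn_k$, $n=\min_kn_k$, and
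$$\Delta_k=\Sigma_k-N^{-1}\sum_ln_l\Sigma_l .$$
Let $\mathbb S$ be the space of symmetric $p\times p$ matrices with inner product $\operatorname{tr}(AB)$. We write $|\cdot|$ for every Euclidean norm, including the Frobenius norm of a matrix or tensor. The vector $\Delta=(\Delta_1,\dots,\Delta_K)$ lies in $\mathcal D=\{\Delta\in\mathbb S^K:\sum_kn_k\Delta_k=0\}$, and we set $|\Delta|_\infty=\max_k|\Delta_k|$. The null hypothesis is $H_0:\Delta=0$.

Our benchmark is the Gaussian white-noise model
$$G_\tau:\qquad Y_k=\Delta_k+(2\tau/n_k)^{1/2}Z_k,\qquad k=1,\dots,K,$$
where the $Z_k$ are independent standard Gaussian elements of $\mathbb S$. Expectation in this model is denoted by $E_{\Delta,\tau}$.

Fix $\varepsilon\in(0,1)$, and set
$$\gamma=\frac{\varepsilon}{10},\quad d=\Big\lceil\frac{24}{\varepsilon}\Big\rceil,\quad \delta=10^{-4}\varepsilon^{5/2},\quad L=\Big\lfloor\frac n{d^3}\Big\rfloor,\quad m=\frac L{1+5\gamma},\quad D=\lfloor\gamma m\rfloor .$$
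Let $\varphi(Y)$ be a statistic with values in a Euclidean space. Throughout, $\varphi$ is either bounded or a polynomial. We convert it into a statistic of the data in three steps.

*Step 1.* From group $k$, form $J_k=\lfloor n_k/(Ld^2)\rfloor$ disjoint *cells*. Each cell consists of $Ld$ *batches* of $d$ observations. Let $J=\sum_kJ_k$. By Marcus, Spielman and Srivastava (2018), for every $J$ and every $d\ge3$, there is a $d$-regular bipartite multigraph with $J$ vertices on each side whose biadjacency matrix $M$ satisfies
$$|Mu|^2\le4(d-1)|u|^2\quad\text{whenever }\textstyle\sum_iu_i=0. \tag{2.1}$$
Identify one side with the cells, and call the vertices on the other side *blocks*. Each cell gives $L$ of its batches to each of its $d$ edges.

*Step 2.* Let $S_{el}$ be the unbiased sample covariance matrix of the $l$th batch on edge $e$. For a block $b$ with edges $e_1,\dots,e_d$, define
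$$\xi_{bl}=\Big(\frac{d-1}2\Big)^{1/2}\Big(S_{e_il}-\frac1d\sum_{j=1}^dS_{e_jl}\Big)_{i=1}^d\in\mathbb S^d,\qquad l=1,\dots,L.$$
The pooled covariance matrix cancels from the mean of $\xi_{bl}$. Thus $E\xi_{bl}=(B\Delta)_b$ for a known linear map $B:\mathcal D\to(\mathbb S^d)^J$, which is injective by Lemma 5. Let $B^+$ be the orthogonal projection onto $B\mathcal D$, followed by the inverse of $B$.

*Step 3.* Put $h(\Delta)=E_{\Delta,1+\varepsilon}\varphi$ and $g=h\circ B^+$. Let $W_{bj}$ be the average of $\xi_{bl_1}\otimes\dots\otimes\xi_{bl_j}$ over distinct $l_1,\dots,l_j$, with $W_{b0}=1$. The statistic is
$$T=\sum_{j_1=0}^D\cdots\sum_{j_J=0}^D\frac{\nabla_1^{j_1}\cdots\nabla_J^{j_J}g(0)\,[W_{1j_1}\otimes\dots\otimes W_{Jj_J}]}{j_1!\cdots j_J!}, \tag{2.2}$$
where $\nabla_b$ denotes differentiation in the $b$th block. If $\varphi$ is a test, so that $0\le\varphi\le1$, we reject $H_0$ with probability
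$$\psi=\min\{1,\max(0,2T-\tfrac12)\}.$$

### 2.2 Risk bounds

We use two assumptions.

**(A1)** For every $k$, $\lambda_{\max}(\Sigma_k)\le1$ and
$$\operatorname{Var}\{(x_{k1}-\mu_k)^TA(x_{k1}-\mu_k)\}\le2|A|^2\quad\text{for all }A\in\mathbb S.$$

**(A2)** $\log N\le cn$, where $c>0$ is a sufficiently small constant depending only on $\varepsilon$.

Any known bounds on the two quantities in (A1) reduce to (A1) by rescaling the data. Normal populations with $\Sigma_k\preceq I$ satisfy it as stated. Consider also the model $x=\mu_k+\Gamma_kw$ of Zheng et al. (2020), where $w$ has independent standardized components with $Ew_i^4\le3+\beta_0$, $\beta_0\ge0$, and $\lambda_{\max}(\Sigma_k)\le\Lambda$. For symmetric $C$,
$$\operatorname{Var}(w^TCw)=2|C|^2+\sum_i(Ew_i^4-3)C_{ii}^2 .$$
Hence (A1) holds after the data are divided by $\{\Lambda^2(1+\beta_0/2)\}^{1/4}$. Assumption (A1) itself requires neither independent components nor a common distribution under $H_0$.

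Because $N\ge2$, Assumption (A2) forces $n$ to be large, and in particular $L\ge1$. We write $\eta=e^{-cn}$.

**Theorem 1.** *Under (A1)–(A2), if $|\Delta|_\infty\le\delta$, then for every vector $z$,*
$$E|T-z|^2\le(1+\eta)\,E_{\Delta,1+\varepsilon}|\varphi-z|^2 .$$
*Under $H_0$, the factor $1+\eta$ can be omitted.*

**Remark 1.** The statistic $T$ does not depend on $z$, on $\Delta$, or on the populations. Taking $z=F(\Delta)$ shows that the local risk function of an estimator of any functional $F$ is inherited from the Gaussian model. Thus $T$ adapts to whatever local structures $\varphi$ adapts to.

The next theorem gives the converse.

**Theorem 2.** *Assume (A2), and let $\Sigma_0\succeq(1-\delta)I$ be known. Let $E_\Delta$ denote expectation when the $k$th population is $N(0,\Sigma_0+\Delta_k)$. For every bounded or polynomial statistic $\varphi$ of these samples, there is a polynomial $T'(Y)$ such that*
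$$E_{\Delta,1-\varepsilon}|T'-z|^2\le(1+\eta)\,E_\Delta|\varphi-z|^2$$
*for all $z$ and all $\Delta\in\mathbb S^K$ with $|\Delta|_\infty\le\delta$. At $\Delta=0$, the factor $1+\eta$ can be omitted.*

**Remark 2.** For $\Sigma_0=(1-\delta)I$, these normal populations satisfy (A1). The two theorems therefore show that they are least favorable within (A1) for every local problem with quadratic loss, up to the factor $(1+\varepsilon)/(1-\varepsilon)$ in noise variance. This remains so when their nuisance parameters are revealed.

### 2.3 Power comparison

For $\mathcal A\subset\mathcal D$, let $R(\mathcal A)$ be the infimum, over all tests of the data, of the largest type I error plus the largest type II error. The two suprema run over populations that satisfy (A1), with $\Delta=0$ and $\Delta\in\mathcal A$, respectively. An empty supremum is zero. Let $R_\tau(\mathcal A)$ be the corresponding minimax risk in $G_\tau$, and put $\Psi(x)=1-(1-x)^2$.

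**Corollary 1.** *Under (A1)–(A2), the following hold.*

*(i) If $\varphi$ has size $\alpha$ in $G_{1+\varepsilon}$, then $\psi$ has size at most $2\alpha$. Whenever $|\Delta|_\infty\le\delta$,*
$$E(1-\psi)\le2(1+\eta)E_{\Delta,1+\varepsilon}(1-\varphi).$$

*(ii) For every rule $\hat a(Y)$ with values in a finite set, there is a rule $\tilde a$ based on the data such that, for every value $a$ and whenever $|\Delta|_\infty\le\delta$,*
$$P(\tilde a\ne a)\le4(1+\eta)P_{\Delta,1+\varepsilon}(\hat a\ne a).$$

*(iii) If $|\Delta|_\infty\le\delta$ throughout $\mathcal A$, then*
$$R(\mathcal A)\le(1+\eta)\Psi\{R_{1+\varepsilon}(\mathcal A)\},\qquad R_{1-\varepsilon}(\mathcal A)\le(1+\eta)\Psi\{R(\mathcal A)\}.$$

The bound in (ii) does not depend on the number of possible decisions. It applies, for example, to recovering the support of $\Delta$ or the partition of the groups into those with equal covariance matrices.

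**Corollary 2.** *Consider a sequence of problems with $\log N=o(n)$ and $\sup_{\Delta\in\mathcal A}|\Delta|_\infty\to0$. The dimension and the classes $\mathcal A$ are otherwise arbitrary.*

*(i) If $R_\tau(\mathcal A)\to0$ for some fixed $\tau>1$, then $R(\mathcal A)\to0$.*

*(ii) If $\liminf R_\tau(\mathcal A)>0$ for some fixed $\tau<1$, then $\liminf R(\mathcal A)>0$.*

*(iii) If $R_\tau(\mathcal A)\to1$ for some fixed $\tau<1$, then $R(\mathcal A)\to1$.*

Changing $\tau$ is the same as rescaling $\mathcal A$. Thus the boundary for consistent detection and the boundary for nontrivial power are both those of $G_1$.

To cover distant alternatives, we add a screening test, in the spirit of Fan, Liao and Yao (2015). Here the Frobenius norm does the screening.

**Theorem 3.** *Assume (A2). Let $a\in(0,1)$, suppose that $q=\lceil8\log(K/a)\rceil\le n/4$, and put $s=\max\{1,\delta^{-1}(2^{13}pq/n)^{1/2}\}$. For every $\mathcal A\subset\mathcal D$,*
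$$R(s\mathcal A)\le(1+\eta)\Psi\{R_{1+\varepsilon}(\mathcal A)\}+2a,\qquad R_{1-\varepsilon}(s\mathcal A)\le(1+\eta)\Psi\{R(\mathcal A)\}+2a.$$

If $p\log K=o(n)$, then $a$ can tend to zero while $s=1$. Corollary 2 then holds with no restriction on $\mathcal A$. If $p\log K=O(n)$, then $s$ is bounded for fixed $a$ and $\varepsilon$.

For unrestricted $p$, a small operator norm is not enough, even if a constant factor is conceded.

**Proposition 1.** *Let $K=2$ and $n_1=n_2=n\to\infty$. There are dimensions $p$ and classes $\mathcal A$ on which the operator norms of the $\Delta_k$ tend uniformly to zero, such that $R_\tau(\mathcal A)\to0$ for every fixed $\tau$, but $R(\mathcal A)\to1$.*

**Remark 3.** Suppose that, under $H_0$, the populations differ only in location. Then $T$ can be calibrated by independently permuting the $d$ components of each $\xi_{bl}$. This gives a level-$a$ test without any moment condition. Under the conditions of Theorem 1, its type II error is at most
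$$4(1+\eta)E_{\Delta,1+\varepsilon}(1-\varphi)+4\alpha/a,$$
where $\alpha$ is the size of $\varphi$.

## 3. Examples

Throughout this section, $\log N=o(n)$. For $K=2$, the matrix $Y_1-Y_2$ is sufficient in $G_\tau$. Its off-diagonal entries have variance $\tau\sigma^2$, where $\sigma^2=n_1^{-1}+n_2^{-1}$.

*Example 1 (sparse differences).* Let $K=2$, $p_*=p(p-1)/2\to\infty$, and $\beta\in(1/2,1)$. Suppose that $\Sigma_1-\Sigma_2$ has a zero diagonal and $\lfloor p_*^{1-\beta}\rfloor$ nonzero entries above the diagonal, each of absolute value $\sigma(2r\log p_*)^{1/2}$. Define
$$\rho(\beta)=\begin{cases}\beta-1/2,&\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&\beta>3/4.\end{cases}$$
It is known that $R_\tau\to0$ if $r/\tau>\rho(\beta)$, and $R_\tau\to1$ if $r/\tau<\rho(\beta)$ (Ingster, 1997; Donoho and Jin, 2004; Arias-Castro, Candès and Plan, 2011).

If $p_*^{1-\beta}\log p=o(n)$, Corollary 2 shows that $r=\rho(\beta)$ is also the exact boundary under (A1). This growth condition is automatic when $p=O(n)$. No exponential tails or mixing conditions are needed.

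*Example 2 (one direction).* Let $K=2$, $p\to\infty$, and $\Sigma_1-\Sigma_2=r\sigma\sqrt p\,vv^T$ for an unknown unit vector $v$. Consistent detection in $G_\tau$ is possible if $r^2>\tau$ and impossible if $r^2<\tau$ (see Perry et al., 2018). If $p=o(n)$, the threshold under (A1) is therefore $r=1$.

*Example 3 (many groups and unknown structure).* Take subspaces $V_i\subset\mathcal D$ of dimensions $\nu_i$, and numbers $t_i$ with $\sum_ie^{-t_i}\le a$. In $G_{1+\varepsilon}$, the Bonferroni combination of the chi-squared tests on these subspaces has size at most $a$. Its type II error is at most $a$ if, for some $i$, $\Delta\in V_i$ and
$$\sum_kn_k|\Delta_k|^2\ge C(\sqrt{\nu_it_i}+t_i),$$
where $C$ is universal (Baraud, 2002).

By Corollary 1, a single test under (A1) has both errors at most $2(1+\eta)a$ against all such alternatives with $|\Delta|_\infty\le\delta$. For fixed $a$ and $p\ge2$, it covers the following cases simultaneously.

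| Structure of the difference | Sufficient order of $\sum_kn_k\operatorname{tr}\Delta_k^2$ |
|---|---|
| Arbitrary | $p\sqrt K$ |
| One variable (its row and column) | $\sqrt{Kp\log p}$ |
| One entry | $\sqrt{K\log p}+\log p$ |
| One aberrant group | $p\sqrt{\log K}+\log K$ |

For fixed $K$ and $p\asymp n_k$, the second row includes alternatives with $|\Delta|_\infty\to0$ and all entries of order $n^{-3/4}(\log p)^{1/4}$. These satisfy neither of the consistency conditions in Corollary 1 of Zheng et al. (2020).

## 4. Concluding remarks

Under (A1)–(A2), finding the detection boundary for a local class of covariance differences reduces to a Gaussian sequence problem. Heavy tails, unknown means, an unknown common covariance matrix, and unequal group sizes do not move the boundary. The result includes the case of many groups, which Zheng et al. (2020) proposed as an extension.

The results have three main limitations. First, optimality is in the minimax sense over (A1), and a particular population may allow better tests. Second, error probabilities may double, so we do not determine the best power at a fixed level on the boundary itself. Third, the statistic (2.2) generally has exponentially many terms, and our constants are far from practical, so we report no simulations. It would be useful to know which efficient Gaussian procedures have efficient counterparts under (A1).

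## Supplementary Material

### S1. Two norms on polynomials

For a polynomial $h$ on a Euclidean space, a point $\theta$, and $u>0$, define
$$\|h\|_{\theta,u}^2=\sum_{j\ge0}\frac{|\nabla^jh(\theta)|^2}{j!\,u^j},\qquad \|h\|_{\theta,u,*}^2=\sum_{j\ge0}\frac{|\nabla^jh(\theta)|^2}{j!\,[u]_j},$$
where $[u]_j=u(u+2)\cdots(u+2j-2)$ and $[u]_0=1$. Both norms decrease in $u$, and the second is at most the first.

For a polynomial in several vector arguments, with one parameter $u_b$ for each argument, we sum over multi-indices and multiply the weights. For example,
$$\|h\|^2_{\theta,(u_b)}=\sum_{j_1,j_2,\dots}\frac{|\nabla_1^{j_1}\nabla_2^{j_2}\cdots h(\theta)|^2}{\prod_bj_b!\,u_b^{j_b}} .$$
A scalar subscript $u$ means that all $u_b$ equal $u$. We use two facts.

*Tensorization.* These norms are Hilbert tensor products of the one-argument norms, as is the $L^2$ norm of a product measure. The norm of a tensor product of linear maps is at most the product of their norms. Hence Lemmas 1–4, which we state for one scalar function, extend to several arguments and to vector values, with the constants multiplied.

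*Contraction.* By the multinomial theorem, $\|h\|_{\theta,(u_b)}$ is the one-argument norm with $u=1$ for the metric $\sum_bu_b|\theta_b|^2$. Suppose that a linear map $Q$ is a contraction from the metric with weights $(u'_i)$ to the metric with weights $(u_b)$. Then so are its tensor powers, and the chain rule gives
$$\|h\circ Q\|_{\theta,(u_i')}\le\|h\|_{Q\theta,(u_b)}. \tag{S.1}$$

### S2. Lemmas

**Lemma 1.** *Let $Y\sim N(\theta,I/u)$, let $\varphi$ be a polynomial, and put $h(\theta)=E\varphi(Y)$. Then $E\varphi(Y)^2=\|h\|_{\theta,u}^2$. The map $\varphi\mapsto h$ is a linear bijection on polynomials that fixes constants.*

*Proof.* Parseval's identity for Hermite polynomials reads $E\varphi(Y)^2=\sum_j|E\nabla^j\varphi(Y)|^2/(j!u^j)$, and $E\nabla^j\varphi(Y)=\nabla^jh(\theta)$. The map is bijective because it changes only the terms of lower degree. ∎

**Lemma 2.** *Let $\varphi$ be a polynomial in $r$ independent $N(0,\Sigma)$ vectors, and let $h(\Sigma)=E\varphi$, which is a polynomial on $\mathbb S$. If $\Sigma\succeq\lambda I$ with $\lambda\ge2^{-1/2}$, then*
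$$\|h\|^2_{\Sigma,\,r/(2\lambda^2),\,*}\le E\varphi^2 .$$

*Proof.* Write $(a)_j=a(a+1)\cdots(a+j-1)$. First let $r=1$. The heat equation for the normal density gives
$$\nabla^jh(\Sigma)[A_1,\dots,A_j]=2^{-j}\langle E\nabla^{2j}\varphi,\,A_1\otimes\dots\otimes A_j\rangle .$$
By Parseval's identity and $(2j)!=4^jj!(1/2)_j$,
$$E\varphi^2=\sum_l\frac{|(\Sigma^{1/2})^{\otimes l}E\nabla^l\varphi|^2}{l!}\ge\sum_j\frac{\lambda^{2j}|E\nabla^{2j}\varphi|^2}{(2j)!}\ge\sum_j\frac{\lambda^{2j}|\nabla^jh(\Sigma)|^2}{j!\,(1/2)_j}.$$

For general $r$, let $H(\Sigma^{(1)},\dots,\Sigma^{(r)})$ be the expectation of $\varphi$ when each observation has its own covariance matrix. Tensorization gives $\sum_j\lambda^{2j}X_j\le E\varphi^2$, where
$$X_j=\sum_{\alpha_1+\dots+\alpha_r=j}\frac{|\nabla^\alpha H(\Sigma,\dots,\Sigma)|^2}{\prod_i\alpha_i!\,(1/2)_{\alpha_i}} .$$
Since $h(\Sigma)=H(\Sigma,\dots,\Sigma)$, the tensor $\nabla^jh/j!$ is the sum, over the same $\alpha$, of the symmetrizations of $\nabla^\alpha H/\prod_i\alpha_i!$. Symmetrization does not increase norms. By the Cauchy–Schwarz inequality,
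$$\frac{|\nabla^jh|^2}{(j!)^2}\le X_j\sum_\alpha\prod_i\frac{(1/2)_{\alpha_i}}{\alpha_i!}=X_j\frac{(r/2)_j}{j!}.$$
The last identity compares coefficients in $\{(1-x)^{-1/2}\}^r=(1-x)^{-r/2}$. Finally, $\lambda^{-2j}(r/2)_j\le[r/(2\lambda^2)]_j$, because $\lambda^{-2}\le2$. ∎

**Lemma 3.** *Let $\xi_1,\dots,\xi_L$ be independent, with mean $\theta$ and covariance operators at most $vI$. Let $g$ be a polynomial of degree at most $D\le L$, and put $U=\sum_j\nabla^jg(0)[W_j]/j!$, with $W_j$ defined as in Step 3. Then $EU=g(\theta)$ and*
$$EU^2\le\sum_{j=0}^D\frac{v^j|\nabla^jg(\theta)|^2}{j!\,L(L-1)\cdots(L-j+1)} .$$
*If $D<L$, the right side is at most $\|g\|^2_{\theta,(L-D)/v}$.*

*Proof.* The function $U$ is symmetric, is affine in each argument, and equals $g(x)$ at $(x,\dots,x)$. By polarization, these properties determine it. We may therefore expand about $\theta$ instead of $0$:
$$U=\sum_{j=0}^D\frac{(L-j)!}{L!}\sum_{l_1<\dots<l_j}\nabla^jg(\theta)[\xi_{l_1}-\theta,\dots,\xi_{l_j}-\theta].$$
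Terms with different index sets are orthogonal. For each $j$, the inner sum has $\binom Lj$ terms. By independence, each has second moment at most $v^j|\nabla^jg(\theta)|^2$. ∎

The next lemma is the main step. The truncation is performed at the origin, but its effect is measured at the unknown point $\theta$.

**Lemma 4.** *Let $0<\gamma\le1/4$, $u>0$, and $|\theta|^2\le\gamma^3/128$. For a polynomial $h$, let $\mathcal Th$ be its Taylor polynomial at $0$ of degree $D=\lfloor\gamma u\rfloor$. Then*
$$\|\mathcal Th\|_{\theta,(1+4\gamma)u}\le\{1+\kappa(u)\}\|h\|_{\theta,u,*},\qquad\kappa(u)=(2/\gamma)^{1/2}e^{-\gamma^2u/8}.$$
*At $\theta=0$, the term $\kappa(u)$ can be omitted.*

*Proof.* Put $u'=(1+4\gamma)u$. For $i\le D$,
$$\frac{[u]_i}{u'^{\,i}}\le\Big(\frac{1+2\gamma}{1+4\gamma}\Big)^i\le(1-\gamma)^i. \tag{S.2}$$
Write $h=\sum_jh_j$, where $h_j(x)=H_j[(x-\theta)^{\otimes j}]/j!$ and $H_j=\nabla^jh(\theta)$. The $h_j$ are orthogonal in both norms. For $j\le D$, we have $\mathcal Th_j=h_j$, and (S.2) gives
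$$\Big\|\sum_{j\le D}h_j\Big\|_{\theta,u'}\le\|h\|_{\theta,u,*}. \tag{S.3}$$
If $\theta=0$, then $\mathcal Th_j=0$ for $j>D$, which proves the last assertion.

Now let $j>D$. Expanding $h_j$ about $0$ gives
$$\mathcal Th_j(x)=\sum_{l\le D}\frac{H_j[x^{\otimes l}\otimes(-\theta)^{\otimes(j-l)}]}{l!\,(j-l)!}.$$
Hence, for $i\le D$,
$$|\nabla^i\mathcal Th_j(\theta)|\le|H_j||\theta|^{j-i}\sum_{l=i}^D\frac1{(l-i)!\,(j-l)!}\le|H_j|\frac{(2|\theta|)^{j-i}}{(j-i)!}.$$
Since $[u]_j=[u]_i[u+2i]_{j-i}$, it follows that $\|\mathcal Th_j\|_{\theta,u'}^2\le C_j\|h_j\|_{\theta,u,*}^2$, where
$$C_j=\sum_{i\le D}\binom ji\,\frac{[u]_i}{u'^{\,i}}\;\frac{[u+2i]_{j-i}\,(4|\theta|^2)^{j-i}}{(j-i)!}.$$

Put $y=8|\theta|^2/\gamma\le\gamma^2/16$, so that $4|\theta|^2=(\gamma/2)y$. We have $\sum_k[a]_ky^k/k!=(1-2y)^{-a/2}$ and $u+2i\le2u$. Therefore, for every $k$,
$$\frac{[u+2i]_k\,y^k}{k!}\le(1-2y)^{-u}\le e^{4yu}\le e^{\gamma^2u/4}.$$
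Together with (S.2) and the binomial theorem, this yields $C_j\le e^{\gamma^2u/4}(1-\gamma/2)^j$. Because $D+1>\gamma u$,
$$\sum_{j>D}C_j\le(2/\gamma)e^{-\gamma^2u/4}=\kappa(u)^2.$$
By the Cauchy–Schwarz inequality, $\sum_{j>D}\|\mathcal Th_j\|_{\theta,u'}\le\kappa(u)\|h\|_{\theta,u,*}$. Adding (S.3) completes the proof. ∎

**Lemma 5.** *Under (A1), the $\xi_{bl}$ are independent, with covariance operators at most $I$. Put $m_k=n_k/\{2(1+\varepsilon)\}$. For every $\Delta\in\mathcal D$,*
$$|(B\Delta)_b|^2\le\tfrac12d^2|\Delta|_\infty^2,\qquad m|B\Delta|^2\ge\sum_km_k|\Delta_k|^2 .$$

*Proof.* Let $S$ be the sample covariance matrix of $r\ge2$ observations from one population, and let $y_i$ be these observations centered at the population mean. Then
$$\operatorname{tr}(AS)=\frac1r\sum_iy_i^TAy_i-\frac1{r(r-1)}\sum_{i\ne j}y_i^TAy_j.$$
The two sums are uncorrelated, so (A1) gives
$$\operatorname{Var}\operatorname{tr}(AS)=\frac{\operatorname{Var}(y_1^TAy_1)}r+\frac{2\operatorname{tr}(A\Sigma A\Sigma)}{r(r-1)}\le\frac{2|A|^2}{r-1}. \tag{S.4}$$
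The batches are disjoint, and centering within a block is an orthogonal projection. Taking $r=d$ proves the first assertion. The projection property also gives the first displayed inequality.

For the second inequality, let $\bar\Delta=J^{-1}\sum_kJ_k\Delta_k$, and assign $u_i=\Delta_k-\bar\Delta$ to each cell $i$ of group $k$. Then $\sum_iu_i=0$. Applying (2.1) coordinatewise,
$$|B\Delta|^2=\frac{d-1}2\Big(d|u|^2-\frac{|Mu|^2}d\Big)\ge\frac{(d-1)(d-4)}2\sum_kJ_k|\Delta_k-\bar\Delta|^2 .$$
We have $J_kLd^2\ge n_k-Ld^2\ge(1-1/d)n_k$. Also, $\sum_kn_k|\Delta_k-\bar\Delta|^2\ge\sum_kn_k|\Delta_k|^2$, because $\Delta\in\mathcal D$. Hence
$$L|B\Delta|^2\ge\frac{1-6/d}2\sum_kn_k|\Delta_k|^2 .$$
The claim follows from $m=L/(1+\varepsilon/2)$ and $(1-6/d)(1+\varepsilon)\ge1+\varepsilon/2$. ∎

### S3. Proof of Theorem 1

The map $\varphi\mapsto T$ is linear and fixes constants, so we may take $z=0$. Suppose first that $\varphi$ is a polynomial.

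Put $\theta=B\Delta$, so that $B^+\theta=\Delta$. By Lemma 5 and $d\le25/\varepsilon$, every block satisfies $|\theta_b|^2\le d^2\delta^2/2\le\gamma^3/128$. The same lemma shows that $B^+$ is a contraction from the metric with constant weight $m$ to the metric with weights $(m_k)$. Thus (S.1) and Lemma 1 give
$$\|g\|_{\theta,m,*}^2\le\|g\|^2_{\theta,m}\le\|h\|^2_{\Delta,(m_k)}=E_{\Delta,1+\varepsilon}|\varphi|^2. \tag{S.5}$$

Let $\mathcal T$ truncate at degree $D$ in each of the $J$ blocks. The statistic $T$ is obtained by applying the construction of Lemma 3 to $\mathcal Tg$ in each block. Since $L-D\ge(1+4\gamma)m$, Lemmas 3 and 4 and tensorization give
$$E|T|^2\le\|\mathcal Tg\|^2_{\theta,(1+4\gamma)m}\le\{1+\kappa(m)\}^{2J}\|g\|^2_{\theta,m,*}. \tag{S.6}$$
Under $H_0$, we have $\theta=0$, and the factor is one.

It remains to bound the factor. For small $c$, Assumption (A2) implies $n\ge(\log2)/c\ge d^3$, and so $m\ge n/(3d^3)$. Thus $\kappa(m)\le C_1e^{-c_1n}$, where $C_1$ and $c_1$ depend only on $\varepsilon$. Choose $c\le c_1/4$ so small that $n\ge(\log2)/c$ implies $4C_1e^{-c_1n/2}\le1$. Since $J\le N\le e^{cn}$, we obtain $2J\kappa(m)\le2N\kappa(m)\le\eta/2$. Hence the factor in (S.6) is at most $e^{\eta/2}\le1+\eta$. With (S.5), this proves the theorem for polynomials.

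Now let $\varphi$ be bounded, and fix $\Delta$. Polynomials are dense in $L^2(P_{0,1+\varepsilon}+P_{\Delta,1+\varepsilon})$, because this measure has an exponential moment. Choose polynomials $\varphi_i\to\varphi$ in that space. Each derivative of $h$ at $0$ is the null expectation of $\varphi$ times a fixed polynomial. Only finitely many derivatives enter (2.2), so the corresponding statistics $T_i$ converge pointwise to $T$. Fatou's lemma completes the proof. ∎

### S4. Proof of Theorem 2

Put $\lambda=1-2\delta$, $u_k=n_k/(2\lambda^2)$, and $h(\Delta)=E_\Delta\varphi$. Let $\mathcal Th$ be the Taylor polynomial of $h$ at $0$, truncated at degree $\lfloor\gamma u_k\rfloor$ in $\Delta_k$. By Lemma 1, there is a unique polynomial $T'$ with $E_{\Delta,1-\varepsilon}T'=\mathcal Th(\Delta)$ for all $\Delta$. The map $\varphi\mapsto T'$ is linear and fixes constants. As in Section S3, it suffices to treat $z=0$ and polynomial $\varphi$.

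If $|\Delta|_\infty\le\delta$, then $\Sigma_0+\Delta_k\succeq\lambda I$ and $|\Delta_k|^2\le\gamma^3/128$. Moreover, $(1+4\gamma)(1-\varepsilon)\le1-0.6\varepsilon\le\lambda^2$, so $n_k/\{2(1-\varepsilon)\}\ge(1+4\gamma)u_k$. Lemmas 1, 4 and 2, in that order, give
$$E_{\Delta,1-\varepsilon}|T'|^2\le\|\mathcal Th\|^2_{\Delta,((1+4\gamma)u_k)}\le\prod_k\{1+\kappa(u_k)\}^2\,\|h\|^2_{\Delta,(u_k),*}\le\prod_k\{1+\kappa(u_k)\}^2\,E_\Delta|\varphi|^2 .$$
Since $u_k\ge m$ and $K\le N$, the product is at most $1+\eta$. It can be omitted at $\Delta=0$. ∎

### S5. Proofs of Corollaries 1 and 2 and Remark 3

For $t\in[0,2]$, let $\psi_t$ be $\frac12+t(T-\frac12)$, clipped to $[0,1]$. Then $\psi_2=\psi$, and
$$\psi_t\le\tfrac12\{1+t(T-\tfrac12)\}^2,\qquad1-\psi_t\le\tfrac12\{1-t(T-\tfrac12)\}^2 .$$
For $t>0$, each right side is a multiple of $(T-z)^2$ for some $z$. Write $\beta_\Delta=E_{\Delta,1+\varepsilon}(1-\varphi)$. Theorem 1 and $(\varphi-\frac12)^2\le\frac14$ give
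$$E\psi_t\le\tfrac12+t(\alpha-\tfrac12)+\tfrac{t^2}8\ \text{ under }H_0,\qquad E(1-\psi_t)\le(1+\eta)\big\{\tfrac12+t(\beta_\Delta-\tfrac12)+\tfrac{t^2}8\big\}.$$
Taking $t=2$ proves Corollary 1(i).

For (iii), let $r=\alpha+\sup_{\mathcal A}\beta_\Delta$, which we may assume is at most one. With $t=2(1-r)$, the two bounds sum to at most $(1+\eta)\Psi(r)$. Taking the infimum over $\varphi$ gives the first inequality. For the second, restrict any test of the data to the normal populations with $\Sigma_0=(1-\delta)I$, which satisfy (A1). Then repeat the argument using Theorem 2.

For (ii), let $\varphi=e_{\hat a}$ be the coordinate vector indexed by $\hat a$, and let $\tilde a$ index a largest coordinate of $T$. If $\tilde a\ne a$, then $|T-e_a|^2\ge1/2$. Also, $|\varphi-e_a|^2=2I\{\hat a\ne a\}$. Theorem 1 and Markov's inequality give the result.

The risk $R_\tau$ is nondecreasing in $\tau$, because noise can be added to $Y$. Corollary 2 therefore follows from Corollary 1(iii), with a fixed $\varepsilon<\min(1,|\tau-1|)$.

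For Remark 3, the batch covariance matrices are independent and identically distributed under the stated null hypothesis. Hence the permutation test is valid. Under the conditions of Theorem 1, the randomly permuted $\xi_{bl}$ are independent and have mean zero. Their covariance operators are at most $(1+|\theta_b|^2)I\preceq(1+4\gamma)I$. By Lemma 3 and (S.5), the permuted statistic $T^\pi$ satisfies
$$E(T^\pi)^2\le\|\mathcal Tg\|_{0,m}^2\le E_{0,1+\varepsilon}\varphi^2\le\alpha,$$
where bounded $\varphi$ is handled by the approximation in Section S3. If the test accepts, then either $T<1/2$ or $P(T^\pi\ge1/2\mid\text{data})>a$. Markov's inequality bounds the probabilities of these events by $4(1+\eta)\beta_\Delta$ and $4\alpha/a$. ∎

### S6. Proof of Theorem 3

We first construct a screening test with size at most $a$, and with type II error at most $a$ whenever $|\Delta|_\infty>s\delta$.

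Let $S_{ki}$, for $i\le\lfloor n/2\rfloor$, be the sample covariance matrices of disjoint pairs from group $k$. By (S.4), $\zeta_{ki}=(S_{ki}-S_{1i})/2$ has mean $\vartheta_k=(\Delta_k-\Delta_1)/2$ and covariance operator at most $I$. Put $\rho=s\delta/4$. If $|\Delta|_\infty>s\delta$, then $|\vartheta_k|>\rho$ for some $k$, because $|\Delta|_\infty\le2\max_k|\Delta_k-\Delta_1|$ on $\mathcal D$.

For each $k\ge2$, form $q$ disjoint sets of $r=\lfloor n/(2q)\rfloor\ge2$ of the $\zeta_{ki}$. On each set, let $U$ be the average of $\langle\zeta_{ki},\zeta_{kj}\rangle$ over $i\ne j$. By Lemma 3,
$$EU=|\vartheta_k|^2,\qquad\operatorname{Var}U\le4|\vartheta_k|^2/r+4p^2/r^2 .$$
The definition of $s$ and $r\ge n/(4q)$ give $r\rho^2\ge128p$. Suppose that $\vartheta_k=0$ or $|\vartheta_k|>\rho$. By Chebyshev's inequality, $U$ falls on the wrong side of $\rho^2/2$ with probability at most
$$\frac{16}{r\rho^2}+\frac{16p^2}{(r\rho^2)^2}\le\frac14 .$$
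Reject if, for some $k$, at least half of the $q$ statistics exceed $\rho^2/2$. By Hoeffding's inequality, each such vote errs with probability at most $e^{-q/8}\le a/K$. This gives the required errors.

The same screening test is available in $G_{1-\varepsilon}$. By sufficiency, we can generate from $Y_k$ a sample of $\lfloor n/2\rfloor$ independent Gaussian elements with mean $\Delta_k$ and covariance operator at most $I$. These replace the $S_{ki}$.

Let $\mathcal A_0=\{\Delta\in\mathcal A:|\Delta|_\infty\le\delta\}$. Screening handles $s(\mathcal A\setminus\mathcal A_0)$, and combining it with another test adds at most $2a$ to the risk. Dividing the data by $\sqrt s$ preserves (A1) and turns $s\mathcal A_0$ into $\mathcal A_0$. In $G_{1-\varepsilon}$, the same reduction is made by dividing $Y$ by $s$ and adding noise. Hence
$$R(s\mathcal A)\le R(\mathcal A_0)+2a,\qquad R_{1-\varepsilon}(s\mathcal A)\le R_{1-\varepsilon}(\mathcal A_0)+2a .$$
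Apply Corollary 1(iii) to $\mathcal A_0$, and use $\mathcal A_0\subset\mathcal A$ and the monotonicity of $\Psi$ on $[0,1]$. ∎

### S7. Proof of Proposition 1

Let $t=n^{-1/4}\le1/4$, $Q=n^{2n}$, and $p=nQ$. Split the coordinates into $Q$ sets of size $n$. Under the null hypothesis, generate each observation by multiplying the $b$th set of coordinates of a standard normal vector by $V_b^{1/2}$. The $V_b$ are independent, and equal $\frac12+t$ with probability $1/n$ and $\frac12$ otherwise.

Under the $b$th alternative, set $V_b=\frac12+t$ for every observation in the first sample. Then $\Sigma_1-\Sigma_2$ is $t(1-1/n)$ times the projection onto the $b$th set, so its operator norm tends to zero.

All these populations satisfy (A1). Their eigenvalues are at most $3/4$, and conditioning on the $V_b$ gives
$$\operatorname{Var}(x^TAx)\le2\big(\tfrac34\big)^2|A|^2+\frac{t^2}n\sum_b(\operatorname{tr}A_{bb})^2\le\big(\tfrac98+\tfrac1{16}\big)|A|^2 .$$

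Reveal all the $V_b$, and mix the alternatives uniformly. The likelihood ratio is
$$Q^{-1}\sum_bn^n\,I\{V_b=\tfrac12+t\text{ throughout the first sample}\}.$$
Its null variance is at most $n^n/Q\to0$. Hence $R(\mathcal A)\to1$.

In $G_\tau$, the trace of the $b$th diagonal block of $Y_1-Y_2$ is normal with variance $4\tau$. Its mean is zero under $H_0$, and $t(n-1)\asymp n^{3/4}$ under the $b$th alternative. Since $\sqrt{\log Q}=\sqrt{2n\log n}=o(n^{3/4})$, the test based on the largest of these traces is consistent. ∎
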